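\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSym}{\mathbb{S}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Positive Margin Certifies Global Optimality in Matrix Sensing:\\
A Short Proof of the Three Robustness Certificates}
\author{Claude}
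\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise can affect different stationary points of a nonconvex model in different ways. For positive-semidefinite matrix sensing, Shi and Ma quantify this effect by three robustness certificates. The hardest of them is proved by following a critical point along a fixed-rank manifold while the noise is switched off. We give a shorter, self-contained proof of all three. An elementary inequality between two matrices yields both full-rank bounds, with smaller constants. It also shows that a critical point with a positive curvature margin is a global minimizer of the factorized problem. The curve to be followed is therefore the curve of global minimizers, and it ends at the target. We construct it under a weaker noise condition, with no estimate of its velocity or of the rotation of its range. As a by-product, the original hypotheses of the continuation certificate force the search rank to equal the target rank, whereas our error bound also applies under over-parameterization.
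\end{abstract}

\section{Introduction}

Matrix sensing is the problem of estimating a low-rank matrix from noisy linear measurements \citep{recht2010}. When the target $M_\star$ is positive semidefinite (PSD), a common approach is to use the factorization of \citet{burer2003} and minimize
\begin{equation}
\label{eq:objective}
    f_w(X)=\tfrac12\norm{\Aop(XX^\top-M_\star)-w}_2^2,
    \qquad X\in\RR^{n\times k}.
\end{equation}
Here $\Aop$ is the sensing operator and $w$ is the noise. The search rank $k$ is at least $r_\star=\rank(M_\star)$, and the model is over-parameterized if $k>r_\star$.

If $\Aop$ has the restricted isometry property (RIP) with a small enough constant $\delta$, all local minima of \eqref{eq:objective} are close to the target \citep{bhojanapalli2016,ma2023}. \citet[Theorem~2]{shi2026} allow every $\delta<1$ and certify one second-order stationary point (SOSP) at a time. Their theorem has three cases. Two of them compare the attained matrix $M_w$ with $M_\star$. The remaining one, which they call the general case, assumes small noise and a positive curvature margin at $M_w$. It compares $M_w$ with the noiseless critical point $M_0$ reached by scaling the noise down to zero.

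Most of their proof is devoted to the general case. They bound the Hessian of $f_w$ and transfer the bound to the rank-$k$ manifold by a Hessian comparison theorem. They next use the Davis--Kahan theorem to control the margin near $M_w$. Finally, they differentiate the criticality equation, integrate the resulting velocity bound, and show by a bootstrap that the curve stays where these estimates are valid.

Can the endpoint $M_0$ be found without following the curve? We show that it can. The margin that bounds the Hessian at $M_w$ also bounds the growth of the loss over \emph{all} PSD matrices of rank at most $k$. This fact replaces the estimates just listed and gives $M_0=M_\star$.

\paragraph{Contributions:}
\begin{itemize}
\item \textbf{A short proof of the full theorem.}
Both full-rank bounds come from one expansion in eigenbases (Lemma~\ref{lem:two-point}), and all three cases end with the same step (Lemma~\ref{lem:recovery}). We also prove that the continuation exists (Lemma~\ref{lem:continuation}), so no lemma of Shi and Ma is assumed.

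\item \textbf{Stronger conclusions under weaker hypotheses.}
The bound in the general case improves by a factor of at least two and stays finite as the margin tends to zero. As a bound on the distance to $M_\star$, it needs no small-noise condition.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Geometry of the rank constraint.}
Our main tool combines two known estimates. The first is due to \citet{barber2018}, who show that the set of matrices of rank at most $k$ has local concavity coefficient $1/(2\sigma_k(M))$ at $M$. We need its PSD form, in which only negative eigenvalues of the gradient count. The second is the target-subspace leakage lemma of \citet{shi2026}. We prove both at once with the doubly stochastic expansion of \citet{hoffman1953}. Finer estimates that depend on $r_\star/k$ appear in \citet{liu2020}, \citet{rzhang2022} and \citet{tzhang2024}; they are not needed here.

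\paragraph{Certificates of global optimality.}
The idea that a gradient which is small relative to $\sigma_k(M)$ singles out the global minimizer is also known. \citet{ha2020} obtain uniqueness results by comparing this ratio with the restricted strong convexity constant. \citet{carlsson2019} give conditions under which a low-rank stationary point is globally optimal. For small noise, they show that the best rank-$k$ solution is unique and lies within $2\norm{w}_2/\sqrt{1-\delta}$ of a rank-$k$ target. Our contribution is to recognize the margin of Shi and Ma as a certificate of this kind and to use it in place of their perturbation analysis. For rank-deficient points we keep the standard argument \citep{journee2010,boumal2016}, which they also use.

\section{Problem Setup and Notation}
\label{sec:setup}

We mostly keep the notation of \citet{shi2026}. Let $1\le r_\star\le k\le n$, and let $\Aop:\SSym^n\to\RR^m$ be a linear map on the real symmetric $n\times n$ matrices. Eigenvalues are listed in decreasing order. For $Z\succeq0$, let $\lambda_+(Z)$ be the smallest positive eigenvalue, with $\lambda_+(0)=0$. We write $\Mcal_k$ and $\Mcal_{\le k}$ for the sets of PSD matrices of rank exactly $k$ and at most $k$. The loss in matrix space and its gradient are
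\[
    F_w(M)=\tfrac12\norm{\Aop(M-M_\star)-w}_2^2,
    \qquad
    G_w(M)=\Aop^\ast\bigl(\Aop(M-M_\star)-w\bigr).
\]
Since $F_w$ is quadratic,
\begin{equation}
\label{eq:expansion}
    F_w(Z)-F_w(M)=\tfrac12\norm{\Aop(M-Z)}_2^2-\ip{G_w(M)}{M-Z}.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}[$2k$-RIP]
\label{ass:rip}
For some $\delta\in[0,1)$, every $Z\in\SSym^n$ of rank at most $2k$ satisfies
$(1-\delta)\norm{Z}_F^2\le\norm{\Aop(Z)}_2^2\le(1+\delta)\norm{Z}_F^2$.
\end{assumption}

In particular, RIP applies to the difference of any two elements of $\Mcal_{\le k}$.

A factor $X$ is an SOSP if $\nabla f_w(X)=2G_w(XX^\top)X$ vanishes and $\nabla^2f_w(X)\succeq0$. We call $M\in\Mcal_k$ a \emph{rank-$k$ critical point} of $F_w$ if $G_w(M)M=0$. This is the same as Riemannian criticality on the embedded manifold $\Mcal_k$, whose tangent space at $XX^\top$ is $\{XD^\top+DX^\top:D\in\RR^{n\times k}\}$ \citep{vandereycken2009}.

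\begin{definition}[Leakage and margin]
\label{def:margin}
For $M\in\Mcal_k$, set
\[
    b^-(M;w)=\max\{0,-\lambda_n(G_w(M))\},
    \qquad
    \mu(M;w)=1-\delta-\frac{b^-(M;w)}{\lambda_k(M)}.
\]
For a rank-$k$ critical point $M_w$ of $F_w$, we abbreviate $b_w^-=b^-(M_w;w)$, $\mu_w=\mu(M_w;w)$ and $\lambda_w=\lambda_k(M_w)$.
\end{definition}

Both functions are continuous on $\Mcal_k\times\RR^m$. If $M$ is a rank-$k$ critical point and $P^\perp$ is the orthogonal projector onto its kernel, then
\begin{equation}
\label{eq:normal}
    G_w(M)=P^\perp G_w(M)P^\perp\succeq-b^-(M;w)\,P^\perp .
\end{equation}
Hence $b_w^-$ and $\mu_w$ agree with the quantities that Shi and Ma define through the block $P^\perp G_w(M)P^\perp$. Their ratio $\rho_k^-(M_w;w)$ equals $b_w^-/\lambda_w$.

\section{Global Optimality of Rank-$k$ Critical Points}
\label{sec:full-rank}

We first compare a rank-$k$ critical point with an arbitrary feasible matrix. We then use the comparison to describe what happens as the noise is removed. The proofs are in Appendix~\ref{app:full-rank}.

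\paragraph{From the margin to global growth.}
At a critical point, the linear term in \eqref{eq:expansion} has a quadratic upper bound, however far $Z$ is from $M$.

\begin{lemma}[Two-point inequality]
\label{lem:two-point}
Let $M$ be a rank-$k$ critical point of $F_w$. For every $Z\in\Mcal_{\le k}$,
\begin{equation}
\label{eq:two-point}
    \ip{G_w(M)}{M-Z}
    \le
    \frac{b^-(M;w)}{\max\{2\lambda_k(M),\,\lambda_+(Z)\}}\,\norm{M-Z}_F^2 .
\end{equation}
Consequently,
\begin{equation}
\label{eq:growth}
    F_w(Z)-F_w(M)\ge\tfrac12\,\mu(M;w)\norm{M-Z}_F^2 .
\end{equation}
\end{lemma}

Thus a rank-$k$ critical point with a positive margin is the unique minimizer of $F_w$ on $\Mcal_{\le k}$.

\paragraph{The curve of global minimizers.}
A \emph{critical continuation} of $M_w$ is a continuous curve $s\mapsto M_s$ on $[0,1]$ such that $M_1=M_w$ and each $M_s$ is a rank-$k$ critical point of $F_{sw}$. Inequality~\eqref{eq:growth} suggests defining $M_s$ directly as a minimizer of $F_{sw}$. This works under the following condition.

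\begin{assumption}[Small noise]
\label{ass:noise}
The noise satisfies $8\sqrt{1+\delta}\,\norm{w}_2\le(1-\delta)\lambda_w$.
\end{assumption}

The small-noise assumption of Shi and Ma is
\[
    \frac{2\sqrt{1+\delta}}{\mu_w}\norm{w}_2
    \le\frac12\min\Bigl\{\frac{\lambda_w}{4},\frac{\mu_w}{4\mathfrak L_w}\Bigr\},
\]
where $\mu_w>0$ and $\mathfrak L_w$ is a constant that controls the variation of the margin. The first entry of the minimum alone gives $16\sqrt{1+\delta}\norm{w}_2\le\mu_w\lambda_w\le(1-\delta)\lambda_w$. So their assumption implies ours, and $\mathfrak L_w$ plays no role.

\begin{lemma}[The continuation ends at the target]
\label{lem:continuation}
Let $M_w$ be a rank-$k$ critical point of $F_w$ with $\mu_w>0$, and let Assumption~\ref{ass:noise} hold. Then $M_w$ has exactly one critical continuation. It is smooth, and $M_0=M_\star$. For all $s\in[0,1]$ and $\eta\in T_{M_s}\Mcal_k$,
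\begin{equation}
\label{eq:uniform}
    \lambda_k(M_s)\ge\tfrac12\lambda_w,
    \qquad
    \ip{\eta}{\Hess_{\Mcal_k}F_{sw}(M_s)[\eta]}\ge\tfrac34(1-\delta)\norm{\eta}_F^2 .
\end{equation}
\end{lemma}

Since $\frac34(1-\delta)\ge\mu_w/2$, this contains the continuation lemma of Shi and Ma. By uniqueness, the curve is the one that appears in their theorem.

\section{The Three Robustness Cases}
\label{sec:cases}

\subsection{A Common Recovery Step}

Each case provides an upper bound on the inner product of the gradient with the recovery error. The next lemma converts such a bound into a certificate. Shi and Ma use a similar rearrangement for their two direct certificates. Absorbing the extra term into $\norm{\Aop(E)}_2^2$ gives a better constant.

\begin{lemma}[Recovery bound]
\label{lem:recovery}
Let $M\in\Mcal_{\le k}$ and $E=M-M_\star$. If $\ip{G_w(M)}{E}\le c\norm{E}_F^2$ with $0\le c<1-\delta$, then
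\[
    \norm{E}_F\le\frac{\sqrt{1-\delta}}{1-\delta-c}\,\norm{w}_2 .
\]
\end{lemma}

A rank-deficient SOSP has a PSD gradient, which allows $c=0$. At a full-rank SOSP, the two entries of the maximum in \eqref{eq:two-point} give two further values of $c$.

\subsection{Main Theoretical Result}

These three values of $c$ are the three cases of the theorem. In each display, the rightmost bound is the one stated by \citet[Theorem~2]{shi2026}. The proofs for this section are in Appendix~\ref{app:cases}.

\begin{theorem}[Three robustness certificates, strengthened]
\label{thm:main}
Let Assumption~\ref{ass:rip} hold, and let $M_w=X_wX_w^\top$ for an SOSP $X_w$ of $f_w$.
\begin{enumerate}
\item \textbf{Positive margin.}
If $\rank(X_w)=k$ and $\mu_w>0$, then $M_w$ is the unique minimizer of $F_w$ on $\Mcal_{\le k}$, and
\begin{equation}
\label{eq:case-one}
    \norm{M_w-M_\star}_F
    \le\frac{2\sqrt{1-\delta}}{1-\delta+\mu_w}\norm{w}_2
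    \le\frac{2\sqrt{1+\delta}}{\mu_w}\norm{w}_2 .
\end{equation}
If Assumption~\ref{ass:noise} also holds, then $M_w$ has a unique critical continuation, which is smooth and has $M_0=M_\star$. In particular, \eqref{eq:case-one} bounds $\norm{M_w-M_0}_F$.

\item \textbf{Deficient rank.}
If $\rank(X_w)<k$, then $M_w$ minimizes $F_w$ over all PSD matrices, and
\begin{equation}
\label{eq:case-two}
    \norm{M_w-M_\star}_F\le\frac{\norm{w}_2}{\sqrt{1-\delta}} .
\end{equation}

\item \textbf{Small leakage.}
If $\rank(X_w)=k$ and $\mu_{\rm leak}:=1-\delta-b_w^-/\lambda_{r_\star}(M_\star)>0$, then
\begin{equation}
\label{eq:case-three}
    \norm{M_w-M_\star}_F
    \le\frac{\sqrt{1-\delta}}{\mu_{\rm leak}}\norm{w}_2
    \le\frac{\sqrt{1+\delta}}{\mu_{\rm leak}}\norm{w}_2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Which points the first certificate covers]
Shi and Ma describe their general case as covering non-global solutions, and they allow for $M_0\ne M_\star$. Theorem~\ref{thm:main} shows that neither occurs under its hypotheses: $X_w$ is a global minimizer of $f_w$, and $M_0=M_\star$. As $M_0$ has rank $k$, these hypotheses can hold only if $r_\star=k$.

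The bound \eqref{eq:case-one} does not use Assumption~\ref{ass:noise}, and it does cover over-parameterized instances. For example, let $\Aop$ be an isometry on $\SSym^3$, and take $k=2$, $M_\star=\diag(1,0,0)$ and $w=\Aop(\diag(0,2t,t))$ with $0<t\le\frac12$. Then $M_w=\diag(1,2t,0)$ has gradient $\diag(0,0,-t)$. It is thus a rank-$2$ critical point with $\mu_w=\frac12$, and its factors are SOSPs by \eqref{eq:growth}.
\end{remark}

\section{Conclusion}

The three robustness certificates are one recovery bound applied with three constants. The curvature margin, introduced as a local quantity, controls the loss on the whole feasible set. For small noise, this identifies the critical continuation with the curve of global minimizers and its noiseless endpoint with the target.

\appendix
\section{Deferred Details and Proofs}

\subsection{Details of Section~\ref{sec:full-rank}}
\label{app:full-rank}

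\begin{proof}[Proof of Lemma~\ref{lem:two-point}]
Let $(u_i)_{i\le n}$ and $(v_j)_{j\le n}$ be orthonormal eigenbases of $M$ and $Z$, with eigenvalues $\lambda_i$ and $z_j$ in decreasing order. Put $p_{ij}=(u_i^\top v_j)^2$. Every row and column of $(p_{ij})$ sums to one. The blocks $\{i\le k<j\}$ and $\{j\le k<i\}$ therefore have the same sum, namely $k-\sum_{i,j\le k}p_{ij}$. On the first block $z_j=0$ and $\lambda_i\ge\lambda_k$; on the second, $\lambda_i=0$.

Let $\tau=\max\{2\lambda_k,\lambda_+(Z)\}$. Then $\lambda_k^2+z_j^2\ge\tau z_j$, because $\lambda_k^2+z_j^2\ge2\lambda_kz_j$ and $z_j^2\ge\lambda_+(Z)z_j$. Since $u_i^\top(M-Z)v_j=(\lambda_i-z_j)u_i^\top v_j$, keeping only the two blocks gives
\[
    \norm{M-Z}_F^2
    =\sum_{i,j}(\lambda_i-z_j)^2p_{ij}
    \ge\sum_{j\le k<i}(\lambda_k^2+z_j^2)\,p_{ij}
    \ge\tau\sum_{j\le k<i}z_jp_{ij}
    =\tau\ip{P^\perp}{Z}.
\]
By criticality, \eqref{eq:normal} and $Z\succeq0$,
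\[
    \ip{G_w(M)}{M-Z}=-\ip{G_w(M)}{Z}\le b^-(M;w)\ip{P^\perp}{Z}.
\]
The two displays prove \eqref{eq:two-point}. Inserting \eqref{eq:two-point} into \eqref{eq:expansion}, and using RIP and $\tau\ge2\lambda_k$, proves \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:continuation}]
Put $\varepsilon=\sqrt{1+\delta}\norm{w}_2/(1-\delta)$, so that $\varepsilon\le\lambda_w/8$.

\emph{Construction.}
For $s\in[0,1]$, let $M_s$ minimize $F_{sw}$ on $\Mcal_{\le k}$. A minimizer exists because this set is closed and RIP makes $F_{sw}$ coercive on it. By \eqref{eq:growth}, $M_1=M_w$. Since $F_{sw}(M_s)\le F_{sw}(M_\star)$, the residual $e_s=\Aop(M_s-M_\star)-sw$ has norm at most $s\norm{w}_2$. Hence RIP gives, for every unit vector $v$,
\[
    \norm{M_s-M_\star}_F\le\frac{2s\norm{w}_2}{\sqrt{1-\delta}}\le2s\varepsilon,
    \qquad
    \abs{v^\top G_{sw}(M_s)v}=\abs{\ip{e_s}{\Aop(vv^\top)}}\le(1-\delta)\varepsilon .
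\]
The first bound shows that $M_0=M_\star$ and $\norm{M_s-M_w}_F\le4\varepsilon$. Weyl's inequality then gives $\lambda_k(M_s)\ge\lambda_w-4\varepsilon\ge\lambda_w/2$. So $M_s$ has rank $k$ and, being a minimizer, is critical. The second bound gives
\begin{equation}
\label{eq:gap}
    \mu(M_s;sw)\ge1-\delta-\frac{(1-\delta)\varepsilon}{\lambda_w/2}\ge\tfrac34(1-\delta).
\end{equation}
Now apply \eqref{eq:growth} to $F_{sw}$ at $M_s$, with $Z=Z(t)$ a smooth curve in $\Mcal_k$ such that $Z(0)=M_s$ and $Z'(0)=\eta$. As $M_s$ is critical, dividing by $t^2/2$ and letting $t\to0$ yields the Hessian bound in \eqref{eq:uniform}.

\emph{Uniqueness.}
Let $N_s$ be a rank-$k$ critical point of $F_{sw}$ that depends continuously on $s$ in an interval $J\subseteq[0,1]$, and suppose $N_s=M_s$ for one $s\in J$. Whenever $\mu(N_s;sw)>0$, inequality \eqref{eq:growth} forces $N_s=M_s$. By \eqref{eq:gap}, the continuous function $s\mapsto\mu(N_s;sw)$ therefore takes no value in $\bigl(0,\frac34(1-\delta)\bigr)$. It is positive at one point, so it is positive on all of $J$. Thus $N_s=M_s$ on $J$.

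\emph{Smoothness.}
Fix $s_0\in[0,1]$. The Hessian at $M_{s_0}$ is nonsingular by \eqref{eq:uniform}. The implicit function theorem, applied in a chart of $\Mcal_k$, gives a smooth curve of rank-$k$ critical points of $F_{sw}$ through $M_{s_0}$, defined for $s$ near $s_0$. By the previous step, it agrees with $M_s$.
\end{proof}

\subsection{Details of Section~\ref{sec:cases}}
\label{app:cases}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
By the formula for $G_w$, the Cauchy--Schwarz inequality and RIP,
\[
    \norm{\Aop(E)}_2^2
    =\ip{w}{\Aop(E)}+\ip{G_w(M)}{E}
    \le\norm{w}_2\norm{\Aop(E)}_2+\frac{c}{1-\delta}\norm{\Aop(E)}_2^2 .
\]
Hence $\sqrt{1-\delta}\,\norm{E}_F\le\norm{\Aop(E)}_2\le\frac{1-\delta}{1-\delta-c}\norm{w}_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $G=G_w(M_w)$. First-order stationarity gives $GX_w=0$, so $GM_w=0$.

Suppose $\rank(X_w)=k$. Lemma~\ref{lem:two-point} with $Z=M_\star$ gives $\ip{G}{M_w-M_\star}\le c\norm{M_w-M_\star}_F^2$ for both
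\[
    c=\frac{b_w^-}{2\lambda_w}=\frac{1-\delta-\mu_w}{2}
    \qquad\text{and}\qquad
    c=\frac{b_w^-}{\lambda_{r_\star}(M_\star)}=1-\delta-\mu_{\rm leak}.
\]
Lemma~\ref{lem:recovery} yields \eqref{eq:case-one} from the first value when $\mu_w>0$, and \eqref{eq:case-three} from the second when $\mu_{\rm leak}>0$. The other claims of part~(1) follow from \eqref{eq:growth} and Lemma~\ref{lem:continuation}.

Suppose $\rank(X_w)<k$, and take a unit vector $v\in\ker X_w$. For $u\in\RR^n$ we have $f_w(X_w+tuv^\top)=F_w(M_w+t^2uu^\top)$. Its second derivative at $t=0$ is $2u^\top Gu$, so second-order stationarity gives $G\succeq0$. Thus $\ip{G}{M_w-Z}=-\ip{G}{Z}\le0$ for every $Z\succeq0$. By \eqref{eq:expansion}, $M_w$ minimizes $F_w$ over all PSD matrices, and Lemma~\ref{lem:recovery} with $c=0$ gives \eqref{eq:case-two}.
\end{proof}

\begin{remark}[Truncation bounds]
Part~(1) of the original theorem also points to bounds for the best rank-$q$ approximation $M^{(q)}$ of a matrix $M\in\Mcal_{\le k}$, where $1\le q<k$. They do not involve the sensing problem, and we check them for completeness. Write $\lambda_i=\lambda_i(M)$. Apart from zeros, $M-M^{(q)}$ has eigenvalues $\lambda_{q+1}\ge\dots\ge\lambda_k$, so
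\[
    \norm{M-M^{(q)}}_{\op}=\lambda_{q+1},
    \qquad
    (k-q)\lambda_k^2\le\norm{M-M^{(q)}}_F^2=\sum_{i>q}\lambda_i^2\le(k-q)\lambda_{q+1}^2 .
\]
If $\bar M\succeq0$ has rank $q$ and $d=\norm{M-\bar M}_{\op}<\lambda_q(\bar M)$, then $\lambda_k\le d$ and $\lambda_q\ge\lambda_q(\bar M)-d$ by Weyl's inequality. Hence $\lambda_k/\lambda_q\le d/(\lambda_q(\bar M)-d)$.
\end{remark}

\end{document}
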